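# EXPONENTIAL LOWER BOUNDS AND EFFICIENT UNIVERSALITY FOR CONTROLLED INF-CONVOLUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Submodular Functions (DSFs) become universal once inf-convolution is allowed whenever its output is submodular. The known construction is exponential, which leaves open whether these rules represent easy functions succinctly. We show that the answer depends on two resources: reuse of intermediate functions and subtraction of one modular term at the output.

With reuse alone, an efficiently computable matroid rank function on $n$ elements requires $2^{\Omega(n)}$ gates. With subtraction alone, the disjunction of two cardinality caps requires $2^{\Omega(n)}$ convolutions and convolution depth $\Omega(n)$, even when arbitrary DSF layers are free. These bounds match the known construction up to constant factors in the exponent and in the depth.

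With both resources, the exponential cost disappears. If a monotone submodular function $f$ has a Boolean circuit of size $s$, then $f(A)+M|A|$, for some $M$, has a network of size $O(s+n)$ in which every node is monotone submodular. Every convolution in this network is a pointwise minimum, so one forward pass evaluates it.

## 1 Introduction

A modeling language for submodular functions is useful when natural objectives have short descriptions in it. DSFs build objectives from nonnegative sums and concave activations (Dolhansky & Bilmes, 2016), and they miss some matroid rank functions at every size (Bilmes & Bai, 2017). Anonymous (2027) closed this gap by adding *controlled inf-convolution*, in which every intermediate function must remain monotone submodular. That construction represents each normalized monotone submodular function on $n$ elements with $O(2^n)$ nodes and $n-1$ nested convolutions.

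Universality does not settle whether the language is efficient. There are too many submodular functions for all of them to have short descriptions (Balcan & Harvey, 2011), but this says nothing about objectives that can already be evaluated quickly. The relevant question is whether every efficiently computable submodular function can be assembled through a small number of submodular steps.

Two choices in the model decide this question. A representation may be a tree or may reuse intermediate functions. It may also be required to output $f$ itself or be allowed to output $f$ plus a modular function. The second option amounts to the signed modular tail in the original definition of DSFs. Table 1 gives the answer in all four cases.

| | Output $f$ | Output $f$ plus a modular function |
|---|---|---|
| Expressions (no reuse) | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ (Theorem 3.2) |
| Circuits (reuse) | $2^{\Theta(n)}$ (Theorem 3.1) | $O(s+n)$ (Theorem 4.1) |

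*Table 1: Worst-case controlled size of monotone submodular functions that have Boolean circuits of size $s=\mathrm{poly}(n)$.*

First, we prove a strongly exponential lower bound for circuits. The target is a paving matroid whose large hyperplanes are the words of a linear code. The proof tracks closures and shows that one gate can separate only an exponentially small fraction of the words from the rest.

Second, we prove a strongly exponential lower bound for expressions that survives every modular shift. The target has the closed form $k^2-(k-a)_+(k-b)_+$, where $a$ and $b$ count selected elements in two groups. On this function, every controlled convolution behaves like deletion–contraction on boundedly many elements. It follows that convolution depth forms a strict hierarchy of linear height.

Finally, we show that the two resources together simulate arbitrary computation with linear overhead. A strictly submodular buffer keeps all intermediate functions submodular, and $n-1$ further convolutions turn the buffer into a modular term.

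## 2 Preliminaries

### 2.1 Submodular functions and closure

Let $|V|=n$. Write $\mathrm{MonSub}(V)$ for the monotone submodular functions $g:2^V\to\mathbb R_+$ with $g(\emptyset)=0$. A function is *modular* if it has the form $m(A)=\sum_{e\in A}m(e)$. We abbreviate $A\cup\{e\}$ to $A+e$ and $\max(t,0)$ to $t_+$.

The *closure* of $A$ under $g\in\mathrm{MonSub}(V)$ is
$$\mathrm{cl}_g(A)=\{e\in V: g(A+e)=g(A)\}.$$
By submodularity, closure is monotone in $A$ and preserves the value of $g$. Nested sets of equal value have equal closures. A *flat* is a set equal to its closure.

### 2.2 Controlled circuits and expressions

**Definition 2.1 (Controlled circuit).** A *circuit* is a finite directed acyclic graph with inputs $x_e(A)=\mathbf 1[e\in A]$ and gates of three kinds:

- *sums* $\sum_j w_jg_j$ with $w_j\ge0$;
- *activations* $\varphi\circ g$, where $\varphi:\mathbb R_+\to\mathbb R_+$ is concave and non-decreasing with $\varphi(0)=0$;
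- *convolutions* $(u\square v)(A)=\min_{B\subseteq A}\big(u(B)+v(A\setminus B)\big)$.

The circuit is *controlled* if every gate computes a function in $\mathrm{MonSub}(V)$. It is an *expression* if each gate feeds at most one other gate, and does so once. Its *size* is the number of activations and convolutions. Its *convolution depth* is the largest number of convolutions on a path.

Circuits without convolutions are exactly the monotone DSFs. Controlled expressions include the compositional class of Anonymous (2027, Definition 5.1), and additionally allow activations above convolutions. By Theorem 5.2 and Section M of that paper, every $f\in\mathrm{MonSub}(V)$ has a controlled expression of size $O(2^n)$ and convolution depth at most $n-1$.

The two trivial splits give $u\square v\le\min(u,v)$. If $\min(u,v)$ is submodular, its subadditivity gives the reverse inequality (Anonymous, 2027, Lemma M.3):
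$$u,\ v,\ \min(u,v)\in\mathrm{MonSub}(V)\quad\Longrightarrow\quad u\square v=\min(u,v).\tag{1}$$

## 3 Exponential Lower Bounds

Reuse and subtraction fail separately for different reasons. Without subtraction, the zero marginal gains of the target constrain the gates below it. Without reuse, its exact additivity relations force the expression to branch.

### 3.1 A closure obstruction for circuits

Let $N$ be a positive multiple of 16. Call a linear code in $\mathbb F_q^N$ *admissible* if:

- every nonzero word has fewer than $N/4$ zeros;
- any $N/16$ coordinates of a uniformly random word are independent and uniform.

On $V=[N]\times\mathbb F_q$, identify a word $w$ with its graph $H=\{(i,w_i):i\in[N]\}$. Put $b=N/4$ and define
$$r(A)=\begin{cases}b&\text{if }|A|\ge b\text{ and }A\text{ is contained in a word},\\ \min(|A|,b+1)&\text{otherwise.}\end{cases}\tag{2}$$
Distinct words share fewer than $b$ elements, so $r$ is the rank function of a paving matroid (Oxley, 2011, Section 2.1). Gaussian elimination evaluates $r$ in polynomial time from a generator matrix.

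**Theorem 3.1 (Circuit lower bound).** *Every controlled circuit for $r$ has size at least*
$$\tfrac14\,(11/8)^{N/16}.$$
*The same holds for every function in $\mathrm{MonSub}(V)$ whose marginal gains vanish exactly where those of $r$ do. Admissible codes exist over a fixed field for every such $N$, so the bound is $2^{\Omega(n)}$.*

The bound therefore also applies to approximating all marginal gains of $r$ within any finite factor. Reed–Solomon codes of dimension $N/4$, with $q=N$ a power of two, give a fully explicit instance with $n=N^2$.

The proof considers large subsets of words whose value at a gate is unchanged by any deletion of $3N/4$ elements. At an input, all such subsets have the same closure. At the output, every word has its own closure. Each nonlinear gate creates at most three candidate closures, and concentration shows that all but one of them are rare. Details are in Section A.

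### 3.2 A rigidity obstruction for expressions

Let $V=V_1\sqcup V_2$ with $|V_1|=|V_2|=2k$, and define
$$\mathrm{OR}_k(A)=k^2-\big(k-|A\cap V_1|\big)_+\big(k-|A\cap V_2|\big)_+.\tag{3}$$
This is the submodular disjunction of Guillory & Bilmes (2011), applied to two cardinality caps. It reaches its maximum when either group contributes $k$ elements.

**Theorem 3.2 (Expression and depth lower bounds).** *Let $n=4k\ge48$ and $D=\lceil(n-44)/200\rceil$, and let $m$ be any modular function. Every controlled expression for $\mathrm{OR}_k+m$ has at least $2^D-1$ convolutions. Every controlled circuit for it has convolution depth at least $D$.*

The theorem places no bound on the number or nesting of sums and activations.

The proof follows a minor of the form (3) down the expression. A sum or an activation passes this minor unchanged to one argument. A convolution either does the same or passes slightly smaller minors to both arguments. The main difficulty is that a convolution can split the contracted elements, and we control this by a matching argument (Section B).

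### 3.3 The convolution hierarchy

Let $\mathcal C_d(V)$ be the class computed by controlled circuits of convolution depth at most $d$ and arbitrary size.

**Corollary 3.3 (Strict hierarchy).** *For $n$ and $D$ as in Theorem 3.2,*
$$\mathrm{DSF}(V)=\mathcal C_0\subsetneq\mathcal C_1\subsetneq\dots\subsetneq\mathcal C_D\subseteq\mathcal C_{n-1}=\mathrm{MonSub}(V).$$

*Proof.* The class $\mathcal C_{d+1}$ arises from $\mathcal C_d$ by adjoining controlled convolutions and closing under sums and activations. Hence $\mathcal C_d=\mathcal C_{d+1}$ implies $\mathcal C_d=\mathrm{MonSub}(V)$. For $d<D$, this contradicts Theorem 3.2. □

## 4 Efficient Universality

We now allow both reuse and a modular shift. Boolean circuits have NOT gates and binary AND and OR gates. They read $\mathbf 1_A$ and write $f(A)$ in binary, with a gate for each output bit. Rational values are handled by scaling.

**Theorem 4.1 (Linear-overhead universality).** *Let $n\ge2$, and let an integer-valued $f\in\mathrm{MonSub}(V)$ have a Boolean circuit with $s$ gates. For some integer $M\ge0$, the function $f(A)+M|A|$ has a controlled circuit of size at most $2s+2n$ with the following properties.*

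1. *It has $O(s+n)$ wires, and its weights and $M$ are integers of $O(s+\log n)$ bits.*
2. *Its only activation gates are the caps $\min(|A|,j)$.*
3. *Each convolution equals the pointwise minimum of its arguments.*

The shift changes neither the maximizers of a given cardinality nor the choices made by greedy. Conversely, a network of polynomial description length with these properties can be evaluated in polynomial time. Such networks, with a signed tail, therefore capture exactly the integer-valued monotone submodular functions that have polynomial-size Boolean circuits.

The construction adds a multiple of a strictly concave function of $|A|$ to every Boolean gate, which makes each gate submodular. The quadratic part of this buffer must then be cancelled. Number the elements $1,\dots,n$ and put $c_t=x_1+\dots+x_t$. On the Boolean cube,
$$x_t\,c_{t-1}=\min(nx_t,\ c_{t-1}).\tag{4}$$
One minimum therefore cancels all quadratic terms between $t$ and the earlier elements. Each such step uses the previous function twice. This is cheap in a circuit and exponential in an expression, as Theorem 3.2 shows it must be (Section C.1).

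Normalized contraction can replace the signed tail.

**Corollary 4.2 (Universality by contraction).** *Under the hypotheses of Theorem 4.1, there are a set $W$ of $n$ new elements and a function $G\in\mathrm{MonSub}(V\sqcup W)$, with a controlled circuit of size $O(s+n)$, such that*
$$f(A)=G(A\cup W)-G(W).$$

Contraction does not increase the size of a DSF (Anonymous, 2027, proof of Proposition F.2). By Theorem 3.1 and Corollary 4.2, it can increase the size of a controlled circuit from polynomial to $2^{\Omega(n)}$.

## 5 Related Work

**Deep submodular function classes.** Bilmes & Bai (2017) proved a hierarchy in activation depth and excluded the rank function of $M(K_4)$. They propagate additivity conditions backward through a network, an idea we extend to convolution gates. Extended DSFs take a minimum of DSFs without controlling submodularity (Hosseini et al., 2024). The closest work is Anonymous (2027), which introduced controlled inf-convolution and proved the exponential upper bound, but gave no lower bound on size or convolution depth.

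**Size and depth lower bounds.** Balcan & Harvey (2011) showed that some matroid rank functions have no small sketches. Rothvoß (2013) obtained matroid polytopes of exponential extension complexity, and Hertrich & Loho (2024) transferred this bound to input-convex networks. These matroid bounds use counting and do not provide efficiently computable targets. Mikulincer & Reichman (2022) separated monotone threshold networks from general ones for a monotone target, with no submodularity requirement. Bakaev et al. (2025) proved depth lower bounds for input-convex networks by polyhedral methods.

**Proof techniques.** Discarding a few inputs at each gate follows the approximation method of Razborov (1985). The branching argument resembles the Prover–Delayer game of Pudlák & Impagliazzo (2000). Adding a strictly submodular function to make an arbitrary function submodular is standard (Narasimhan & Bilmes, 2005). Theorems 3.1 and 4.1 together are a submodular analogue of Valiant's (1980) theorem that one subtraction can save exponentially many arithmetic operations.

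## 6 Conclusion

Controlled inf-convolution is efficiently universal when intermediate functions can be reused and the output has a signed modular tail. Removing either resource forces size $2^{\Omega(n)}$ on efficiently computable functions, and convolution depth $\Omega(n)$ is needed even with both.

The results have three limits. The lower bounds do not address approximation of function values. The shift in Theorem 4.1 has short bit length but may be exponentially large. Finally, control is a property of the constructed weights and need not persist when those weights are changed.

## A Proofs for Section 3.1: The Circuit Lower Bound

Throughout, $t=N/16$, $\Delta=3N/4$ and $\eta=(8/11)^t$. The *density* of a family of words is its fraction of the code.

### A.1 Admissible codes

Take $q=2^{17}$ and a uniformly random $(N/8)\times N$ generator matrix. Some nonzero message produces at least $N/4$ zeros with probability at most $q^{N/8}2^Nq^{-N/4}=2^{-9N/8}$. Some $t$ columns are linearly dependent with probability at most $2^Nq^tq^{-N/8}=2^{-N/16}$. These bounds sum to less than one, so an admissible code exists.

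**Lemma A.1 (Concentration).** *For every $C\subseteq V$, at least one of the families $\{H:|H\cap C|>\Delta\}$ and $\{H:|H\setminus C|>\Delta\}$ has density at most $\eta$.*

*Proof.* Let $Z=|H\cap C|$ for a uniform word $H$. After complementing $C$ if necessary, $\mathbb EZ\le N/2$. Since $Z$ is a sum of $t$-wise independent indicators,
$$\mathbb E\binom Zt\le\frac{(N/2)^t}{t!}.$$
If $Z>\Delta$, then $\binom Zt\ge(11N/16)^t/t!$. Markov's inequality gives the claim. □

### A.2 Cores and their closures

Let $g\in\mathrm{MonSub}(V)$. A *$g$-core* of a word $H$ is a set $K\subseteq H$ with $|K|>\Delta$ such that
$$g(K\setminus R)=g(K)\qquad\text{whenever }|R|\le\Delta.$$
A flat $C$ of $g$ is *popular* if the words having a $g$-core with closure $C$ have density greater than $\eta$.

**Lemma A.2 (Uniqueness).** *Each $g\in\mathrm{MonSub}(V)$ has at most one popular flat.*

*Proof.* Let $C$ and $C'$ be distinct flats, named so that $C'\not\subseteq C$. A word having a core with closure $C$ satisfies $|H\cap C|>\Delta$.

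Now let $K\subseteq H$ be a core with closure $C'$. If $|K\setminus C|\le\Delta$, then $g(K\cap C)=g(K)$. This gives $C'=\mathrm{cl}_g(K\cap C)\subseteq C$, a contradiction. Hence $|H\setminus C|>\Delta$. By Lemma A.1, the two flats cannot both be popular. □

### A.3 Proof of Theorem 3.1

Process the gates in topological order while discarding some words. We assign to each gate $g$ a set $C_g$ with the following property:
$$\text{every }g\text{-core of a surviving word has closure }C_g.\tag{5}$$
Later discards preserve (5). Below, $K$ is a $g$-core of a surviving word.

*Inputs.* If $g=x_e$, then $e\notin K$, since deleting $e$ would change the value. Set $C_g=V\setminus\{e\}$.

*Sums.* Omit zero weights. By monotonicity, $K$ is a core for every summand $g_j$, and $\mathrm{cl}_g(K)=\bigcap_j\mathrm{cl}_{g_j}(K)$. Set $C_g=\bigcap_jC_{g_j}$, with the empty intersection equal to $V$.

*Activations.* Let $g=\varphi\circ u$. If $g(K)=g(V)$, then $\mathrm{cl}_g(K)=V$. Otherwise $\varphi$ is strictly increasing on $[0,u(K)]$, because a concave non-decreasing function that repeats a value is constant from that point onward. Thus $K$ is a $u$-core, so $K\subseteq C_u$ and $u(C_u)=u(K)$. It follows that $\mathrm{cl}_g(K)=\mathrm{cl}_g(C_u)$. There are therefore at most two candidate closures.

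*Convolutions.* Let $g=u\square v$. If $g(K)=0$, then $\mathrm{cl}_g(K)=\mathrm{cl}_g(\emptyset)$. Otherwise, take a split $K=K_u\sqcup K_v$ with $g(K)=u(K_u)+v(K_v)$. One part has at most $N/2\le\Delta$ elements; suppose it is $K_v$. Then
$$g(K)=g(K_u)\le u(K_u)\le g(K).$$
Hence $u(K_u)=g(K)$ and $g(K_v)\le v(K_v)=0$. For $|R|\le\Delta$, subadditivity gives
$$u(K_u\setminus R)\ge g(K_u\setminus R)\ge g(K\setminus R)-g(K_v)=u(K_u).$$
Since $u(K_u)>0$, this also forces $|K_u|>\Delta$. So $K_u$ is a $u$-core of the same word, and its $u$-closure is $C_u$. Now
$$g(K_u)\le g(C_u)\le u(C_u)=u(K_u)=g(K_u),$$
which gives $\mathrm{cl}_g(K)=\mathrm{cl}_g(K_u)=\mathrm{cl}_g(C_u)$. In the symmetric case the closure is $\mathrm{cl}_g(C_v)$. There are therefore at most three candidate closures.

At an activation or convolution, let $C_g$ be the popular candidate, or any candidate if none is popular. Discard every word having a core whose closure is another candidate. By Lemma A.2, the discarded words have density at most $2\eta$, and (5) holds.

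At the output, every word $H$ is a core of itself and has closure $H$. Both facts depend only on which marginal gains vanish. By (5), at most one word survives, so at least half of the words were discarded. The size is therefore at least $1/(4\eta)$. □

## B Proofs for Section 3.2: The Expression Lower Bound

### B.1 Disjunctions and closed families

Let $E=E_1\sqcup E_2$, and write $X_i=X\cap E_i$ and $\|X\|=\max(|X_1|,|X_2|)$. We call $E_1$ and $E_2$ the *sides*. A *disjunction* is a function
$$\omega(X)=k_1k_2-(k_1-|X_1|)_+(k_2-|X_2|)_+$$
with integer thresholds whose *margin*
$$\mu=\min(k_1,\ k_2,\ |E_1|-k_1,\ |E_2|-k_2)$$
is at least 2. Its marginal gains are nonnegative and non-increasing, so $\omega\in\mathrm{MonSub}(E)$. For $a\in E_1$ and $b\in E_2$,
$$\omega(\{a\})+\omega(\{b\})-\omega(\{a,b\})=1.\tag{6}$$
Deleting an element of $E_i$ preserves the formula and lowers $|E_i|-k_i$ by one. Normalized contraction of that element lowers $k_i$ by one and preserves $|E_i|-k_i$.

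A set $X$ is *basic* if $\|X\|\le1$, and *saturated* if $|X_i|\ge k_i$ for some $i$. Call $(X,Y)$ a *modular pair* in either of these cases:

- **(M1)** $X\cap Y$ is saturated.
- **(M2)** For some $i$, the sets agree outside $E_i$ and $|X_i\cup Y_i|\le k_i$.

For such pairs, $\omega(X)+\omega(Y)=\omega(X\cup Y)+\omega(X\cap Y)$. A family is *closed* if it contains the union and intersection of each modular pair of its members.

**Lemma B.1 (Rigidity).** *Let $G$ be a constant plus a modular function plus a multiple of $\omega$, and let $U\ge G$ be submodular on $2^E$. Then $\mathcal T=\{X:U(X)=G(X)\}$ is closed. If $\mathcal T$ contains all basic sets, then $U=G$.*

*Proof.* For a modular pair in $\mathcal T$,
$$U(X)+U(Y)=G(X\cup Y)+G(X\cap Y)\le U(X\cup Y)+U(X\cap Y)\le U(X)+U(Y).$$
Equality holds throughout, so $\mathcal T$ is closed.

Suppose that $\mathcal T$ contains the basic sets. Unions of type (M2), first on one side and then on the other, give all $X$ with $|X_1|\le k_1$ and $|X_2|\le k_2$.

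Fix $X_i\subseteq E_i$ of size $k_i$. Unions of type (M1) give $X_1\cup Y_2$ and $Y_1\cup X_2$ for all $Y_i\subseteq E_i$. When $Y_i\supseteq X_i$ for both $i$, one more such union gives $Y_1\cup Y_2$. Varying the $X_i$, we obtain $E$ and every $E\setminus\{e\}$. Intersections of type (M1) then give every saturated set. All subsets of $E$ are now covered. □

**Lemma B.2 (Two intersection rules).** *Let $\mathcal T$ be closed.*

1. *If $X\notin\mathcal T$ and $\|X\|+2\le\mu$, then each side has at most one element $e$ with $X+e\in\mathcal T$.*
2. *Let $P_1,P_2\subseteq E_1$ and $Q_1,Q_2\subseteq E_2$ be pairwise disjoint, with $\|X\cup P_1\cup P_2\cup Q_1\cup Q_2\|\le\mu$. If all four sets $X\cup P_i\cup Q_j$ lie in $\mathcal T$, then $X\in\mathcal T$.*

*Proof.* Two elements as in part 1 would give an (M2) pair with intersection $X$. For part 2, intersect over $i$ for each $j$, and then intersect over $j$. Both steps use (M2). □

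### B.2 Sums and activations

Say that $g\in\mathrm{MonSub}(V)$ *contains* $(\omega,L)$ if $E$ and $L$ are disjoint subsets of $V$ and
$$g(X\cup L)-g(L)=\lambda\omega(X)+m(X)\qquad(X\subseteq E)\tag{7}$$
for some $\lambda>0$ and modular $m$. The *score* of this copy is $\mu-20|L|$. Let $\Phi(g)$ be the largest score of a copy in $g$, or $-\infty$ if there is none. By (6), an input $x_e$ contains no copy.

**Lemma B.3 (Preservation).** *If a sum or activation gate of a controlled circuit contains $(\omega,L)$, then so does one of its arguments.*

*Proof for sums.* The left side of (7) is a sum of normalized submodular functions $u_j$ on $2^E$, one for each weighted argument. The sum is additive on modular pairs, so each $u_j$ is too. Put
$$m_j(e)=u_j(E)-u_j(E\setminus\{e\}),\qquad z(X)=u_j(E)-m_j(E\setminus X)-u_j(X).$$
The function $z$ is additive on modular pairs and vanishes at $E$ and at each $E\setminus\{e\}$. By (M1), it vanishes on all saturated sets.

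For fixed $X_2$, (M2) shows that $z$ is affine in $\mathbf 1_{X_1}$ on $|X_1|\le k_1$. It vanishes when $|X_1|=k_1$. Since $0<k_1<|E_1|$, exchanging two elements shows that its linear coefficients are all equal. Applying this on both sides gives
$$z(X)=z(\emptyset)\,(1-|X_1|/k_1)_+\,(1-|X_2|/k_2)_+.$$
Thus $u_j=\lambda_j\omega+m_j$ with $\lambda_j=z(\emptyset)/(k_1k_2)$. By (6), $\sum_j\lambda_j=\lambda$, so some $\lambda_j$ is positive.

*Proof for activations.* Let $g=\varphi\circ u$, and write $\tau(X)=u(X\cup L)$ and $G=\varphi\circ\tau$. In (7), $m(e)=G(E)-G(E\setminus\{e\})\ge0$.

Take distinct $e,e'$ on one side, and let $X$ be empty or a singleton from the other side. Then $G$ is additive on the pair $(X+e,X+e')$, and both of its increments are positive. Hence the corresponding increments $\delta,\delta'$ of $\tau$ at $X$ are positive. Submodularity of $\tau$ gives
$$\varphi(\tau(X)+\delta+\delta')\ge G(X+e+e')=\varphi(\tau(X)+\delta)+\varphi(\tau(X)+\delta')-\varphi(\tau(X)).$$
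A concave function satisfies this inequality only if it is affine on $[\tau(X),\tau(X)+\delta+\delta']$.

The intervals with $X=\emptyset$ share their left endpoint, so $\varphi$ agrees on all of them with one affine function $\ell$ of positive slope. Each interval with $X$ a singleton begins in the interior of one of these intervals, so it carries the same $\ell$. Therefore $G=\ell\circ\tau$ on basic sets. Concavity gives $G\le\ell\circ\tau$ everywhere. By Lemma B.1, equality holds everywhere, so $u$ contains $(\omega,L)$. □

### B.3 Convolutions must branch

**Lemma B.4 (Branching).** *Let $u$, $v$ and $g=u\square v$ lie in $\mathrm{MonSub}(V)$, with $\Phi(g)\ge12$. Then*
$$\max(\Phi(u),\Phi(v))\ge\Phi(g)\qquad\text{or}\qquad\min(\Phi(u),\Phi(v))\ge\Phi(g)-50.$$

*Proof.* Among the copies of maximum score in $g$, choose $(\omega,L)$ with $|L|$ smallest. Then $\mu\ge12+20|L|$. Define
$$\mathcal T_u=\{X\subseteq E:u(X\cup L)=g(X\cup L)\},$$
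and define $\mathcal T_v$ in the same way. Both families are closed by Lemma B.1.

For disjoint sets $Y,Y'$, put $I(Y,Y')=g(Y)+g(Y')-g(Y\cup Y')$. This quantity is nonnegative and non-decreasing in each argument. For $S\subseteq L$ and $X\subseteq E$, let
$$\kappa_X(S)=I\big(S,\ X\cup(L\setminus S)\big).$$

**Step 1: every nonempty part of $L$ interacts with many disjoint pairs.** For nonempty $S\subseteq L$, join $a\in E_1$ to $b\in E_2$ when $\kappa_{\{a,b\}}(S)>0$. We claim that this bipartite graph has a matching of size 21.

Otherwise, delete the endpoints of a maximum matching. This removes at most 20 elements from each side and leaves no edge. Every remaining basic set $X$ lies in a remaining pair, so $\kappa_X(S)=0$. The submodular function $X\mapsto g(S)+g(X\cup(L\setminus S))$ therefore dominates $g(X\cup L)$ and agrees with it on the remaining basic sets.

By Lemma B.1, the two functions agree on all remaining sets. So $g$ contains a copy with contracted set $L\setminus S$ and margin at least $\mu-20$. Its score is at least $\Phi(g)$, contradicting the choice of $L$.

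**Step 2: every $X$ with $\|X\|\le3$ lies in $\mathcal T_u\cup\mathcal T_v$.** The function $\kappa_X$ is nonnegative and submodular on $2^L$, so its zeros are closed under union. Let $S(X)$ be its largest zero. This set can only shrink as $X$ grows. We first prove, by induction on $|S(X)|$, that
$$X_1,X_2\ne\emptyset\ \text{ and }\ \|X\|+14|S(X)|\le\mu\quad\Longrightarrow\quad X\in\mathcal T_u\cup\mathcal T_v.\tag{8}$$

Suppose that $S(X)=\emptyset$, and take an optimal split $X\cup L=Y\sqcup Y'$. Then
$$g(X\cup L)=u(Y)+v(Y')\ge g(Y)+g(Y'),$$
so $I(Y,Y')=0$. Consequently $g(Z)=g(Z\cap Y)+g(Z\cap Y')$ for every $Z\subseteq X\cup L$.

If some $a\in X_1$ and $b\in X_2$ lay in different parts, their mixed difference at $L$ would vanish, contrary to (6) and (7). Hence all of $X$ lies in one part. The other part is then a zero of $\kappa_X$, so it is empty. This proves (8) in the base case.

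Now suppose that $S=S(X)\neq\emptyset$. Arrange the 21 matching edges from Step 1 in a $3\times7$ array. Let $P_i$ consist of the $E_1$-endpoints in row $i$, and $Q_j$ of the $E_2$-endpoints in column $j$. Each set $X_{ij}=X\cup P_i\cup Q_j$ contains an edge, so $S(X_{ij})\subsetneq S$. Also $\|X_{ij}\|\le\|X\|+7$. By induction, we may color each cell $u$ or $v$ according to a family containing $X_{ij}$.

Every column has two rows of equal color. There are six choices of a row pair and a color, so two of the seven columns make the same choice. Lemma B.2(2) applies to the resulting four cells, since $\|X\|+14\le\mu$. This proves (8).

Finally, let $\|X\|\le3$, with a side possibly empty. Use the same coloring argument with three distinct singletons $P_i\subseteq E_1$ and seven distinct singletons $Q_j\subseteq E_2$. All 21 sets satisfy the hypothesis of (8), because $4+14|L|\le\mu$. Hence $X\in\mathcal T_u\cup\mathcal T_v$.

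**Step 3: a failure for one argument gives a large copy in the other.** If $\mathcal T_u$ or $\mathcal T_v$ contains all basic sets, Lemma B.1 gives the first alternative. Otherwise each family misses a basic set. By symmetry, it suffices to show that a basic set $W\notin\mathcal T_v$ implies $\Phi(u)\ge\Phi(g)-50$.

Step 2 gives $W\in\mathcal T_u$. By Lemma B.2(1) and Step 2, we can delete at most one element from each side of $E\setminus W$ so that $W+e\in\mathcal T_u$ for every remaining $e$. Call a remaining pair $(a,b)\in E_1\times E_2$ *bad* if $W+a+b\notin\mathcal T_u$.

Suppose that there are ten disjoint bad pairs. Place four distinct ones uniformly at random in a $2\times2$ array, and define $P_i$ and $Q_j$ from its rows and columns as before. The set $W\cup P_i\cup Q_j$ arises from $W+a_{ij}+b_{ij}\notin\mathcal T_u$ by two insertions. The first inserted element is uniform among nine elements of $E_1$. Given the first, the second is uniform among eight elements of $E_2$. By Lemma B.2(1),
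$$\Pr[W\cup P_i\cup Q_j\in\mathcal T_u]\le\tfrac19+\tfrac18<\tfrac14.$$
For some placement, all four sets therefore lie outside $\mathcal T_u$. By Step 2 they lie in $\mathcal T_v$, and Lemma B.2(2) gives $W\in\mathcal T_v$. This is a contradiction.

Deleting at most nine more elements from each side thus removes all bad pairs. Now $W\cup X\in\mathcal T_u$ for every basic set $X$ of remaining elements. Contracting $W$ and restricting to these elements turns $\omega$ into a disjunction $\omega'$ of margin at least $\mu-10\ge2$. Lemma B.1 for $\omega'$ shows that $u$ contains $(\omega',L\cup W)$. Since $|W|\le2$, this copy has score at least $\Phi(g)-10-40$. □

### B.4 Proof of Theorem 3.2

We show by induction on $j\ge0$ that a controlled expression whose output satisfies $\Phi\ge12+50j$ has at least $2^{j+1}-1$ convolutions and convolution depth at least $j+1$.

Starting at the output, move to an argument with $\Phi\ge12+50j$ for as long as one exists. The walk cannot reach an input, and by Lemma B.3 it cannot stop at a sum or an activation. It therefore stops at a convolution, which proves the case $j=0$. For $j\ge1$, Lemma B.4 shows that both arguments of this convolution have $\Phi\ge12+50(j-1)$. Their subexpressions share no gates, and the induction hypothesis applies to each.

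The function $\mathrm{OR}_k+m$ contains $(\mathrm{OR}_k,\emptyset)$ with score $k$. Taking $j=\lfloor(k-12)/50\rfloor$ gives $j+1=D$. Unfolding a circuit into an expression preserves convolution depth, so the depth bound also holds for circuits. □

## C Proofs for Section 4: Efficient Universality

### C.1 Proof of Theorem 4.1

**The buffer.** Define
$$\nu(A)=\min(|A|,1),\qquad h(A)=|A|+\sum_{j=1}^{n-1}\min(|A|,j)=n|A|-\binom{|A|}2.$$
Every marginal gain of $h$ is at least 1, and every mixed second difference equals $-1$. A $\{0,1\}$-valued function has marginal gains at least $-1$ and mixed second differences at most 2. Therefore
$$\lambda h+\nu p\in\mathrm{MonSub}(V)\qquad\text{for every Boolean }p\text{ and every }\lambda\ge2.\tag{9}$$

**Simulating the Boolean circuit.** Push negations to the inputs, obtaining at most $2s$ AND and OR gates. For each literal or gate $p$, we build $G_p=\lambda_ph+\nu p$ with $\lambda_p\ge2$.

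For the two literals of $e$, use $2h+x_e$ and $2h+\nu-x_e$. The second is a nonnegative sum of inputs and caps, because $h$ contains the summand $|A|$.

For a gate with arguments $p$ and $p'$, set $\lambda=\lambda_p+\lambda_{p'}$ and use
$$G_{p\wedge p'}=\min\big(G_p+\lambda_{p'}h,\ G_{p'}+\lambda_ph\big),\qquad G_{p\vee p'}=\min\big(G_p+G_{p'},\ \lambda h+\nu\big).$$
The arguments of each minimum lie in $\mathrm{MonSub}(V)$, and so does its output by (9). By (1), each minimum is a controlled convolution.

Let $p_j$ be the output bits. Since $f(\emptyset)=0$,
$$\sum_j2^jG_{p_j}=f+\Lambda h,\qquad\text{where }\Lambda=\sum_j2^j\lambda_{p_j}.$$

**Removing the buffer.** For $1\le t\le n$, put
$$F_t(A)=f(A)+\Lambda\left(n|A|-\binom{c_t(A)}2\right).$$
The term in parentheses is monotone submodular, so $F_t\in\mathrm{MonSub}(V)$. We have already built $F_n=f+\Lambda h$. Since $\binom{c_t}2-\binom{c_{t-1}}2=x_tc_{t-1}$, identity (4) gives
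$$F_{t-1}=\min\big(F_t+\Lambda nx_t,\ F_t+\Lambda c_{t-1}\big).$$
By (1), this is again a controlled convolution. After $n-1$ steps we reach $F_1(A)=f(A)+M|A|$ with $M=\Lambda n$.

**Size.** There are $n-1$ activations and at most $2s+n-1$ convolutions. Prefix and suffix sums of the inputs provide all $c_t$ and all $|A|-x_e$ with $O(n)$ wires, so the circuit has $O(s+n)$ wires in total. The largest $\lambda_p$ at most doubles at each gate, and there are at most $s$ output bits. All weights and $M$ therefore have $O(s+\log n)$ bits. □

### C.2 Proof of Corollary 4.2

Let $W$ be a copy of $V$, and write $Y'\subseteq W$ for the copy of $Y\subseteq V$. Choose $c\ge\max_ef(\{e\})$ and define
$$g(A\cup Y')=f(Y)+M|Y|+c|A\cup Y|,\qquad m(A\cup Y')=c|A|+(M+c)|Y|.$$
The function $g$ is the sum of the circuit from Theorem 4.1, placed on $W$, and the $n$ caps $c\min(x_e+x_{e'},1)$. Convolution of a normalized monotone submodular function with a nonnegative modular function is again normalized, monotone and submodular (Lovász, 1983). So $G=g\square m$ is a controlled gate.

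Elements of $V$ have marginal gain at most $c$ under $g$, so some optimal split of $A\cup W$ assigns all of $A$ to $g$. Hence
$$G(A\cup W)=(M+c)n+\min_{Y\subseteq V}\big(f(Y)+c|A\setminus Y|\big).$$
Monotonicity and subadditivity bound the minimum below by $f(A)$, and $Y=A$ attains this value. Subtracting the case $A=\emptyset$ gives $G(A\cup W)-G(W)=f(A)$. □
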